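# TEST LENGTH IN NON-PARAMETRIC REGRESSION AMONG FACTOR SCORES: WHEN MORE ITEMS GIVE A WORSE TREND, AND BY HOW MUCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear factor model with independent errors, an additional item always raises the reliability of the Bartlett factor score. We ask whether it can raise the mean squared error of the population non-parametric regression on this score, for some latent distribution and some trend bounded by one. Among error distributions with a density and a common shape across items, the normal is the only one for which this never happens, whatever the item reliabilities. The possible loss is nevertheless very small. If the items have comparable reliabilities, and the error densities have exponential tails and satisfy a bounded variation condition, then lengthening a test beyond $d$ items raises the error by at most $C\exp(-cd/\log^2 d)$. The exponent, including its logarithm, is sharp up to a constant factor for parallel items whose error density is not analytic, such as uniform or exponential errors. For parallel uniform items, the corresponding Le Cam deficiency is in contrast at least of order $d^{-2}$.

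## 1. Introduction

In a nonlinear structural equation model, the influence of a latent variable $\xi$ on a latent variable $\eta$ is summarized by the trend $H(x)=\mathbb E[\eta\mid\xi=x]$. Bauer, Baldasaro, and Gottfredson (2012) proposed to inspect $H$ by smoothing a scatter plot of factor scores, and Grønneberg and Irmer (2024) developed a population theory for this method. With $d$ items measuring $\xi$, the Bartlett (1937) score is $\ddot\xi_d=\xi+r_d$, and the smoother estimates $H_d(x)=\mathbb E[\ddot\eta\mid\ddot\xi_d=x]$. Grønneberg and Irmer study the convergence of $H_d$ to $H$. In their simulations, which use normal, uniform and exponential errors, the approximation improves as $d$ goes from 3 to 6 to 9.

This paper asks whether more items must give a better trend. We measure quality by

$$R_d=\mathbb E\big[(H_d(\ddot\xi_d)-H(\xi))^2\big]=\operatorname{Var}H(\xi)-\operatorname{Var}H_d(\ddot\xi_d). \tag{1}$$

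Thus $R_d$ decreases exactly when the non-parametric regression explains more variance.

For linear regression, the answer is yes. The explained variance is then $\operatorname{Cov}(\xi,\eta)^2/(\operatorname{Var}\xi+\operatorname{Var}r_d)$, and its growth is the classical result of Spearman (1910) and Brown (1910). The answer would also be yes if we conditioned on all the items. But the score from $d+1$ items does not determine the score from $d$ items, and so neither argument applies to (1).

Let $D_{d,d'}$ be the supremum of $R_{d'}-R_d$ over all distributions of $\xi$ and all trends with $|H|\le1$. For items with independent errors, we obtain three main results.

1. If the standardized errors have a common density, then $D_{d,d+1}=0$ for all test lengths and all item reliabilities if and only if that density is normal (Proposition 1).
2. Under conditions on reliabilities, tails and bounded variation, $D_{d,d'}\le C\exp(-cd/\log^2d)$ for all $2\le d<d'$ (Proposition 3). No smoothness of $H$ or of the latent distribution is needed.
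3. For parallel items whose errors have an exponential moment and a non-analytic density, $D_{d,d+1}\ge\exp(-Cd/\log^2d)$ for all large $d$ (Proposition 5).

The Spearman–Brown property therefore fails for non-parametric regression, but under these conditions it fails by less than any power of $1/d$. A calculation with sinusoidal trends suggests that the loss is exponentially small in $d$. The third result shows that this is wrong, and that bimodal latent distributions give a larger loss.

### 1.1. Comparing Noisy Measurements, a Literature Review and an Overview of the Methods.

If one error is distributed as another error plus independent noise, it is less informative for every purpose (Blackwell, 1953). This settles the normal case, for which Song and Hong (2026) quantify how much of a nonlinear trend a factor score retains. The condition is restrictive (Lehmann, 1988), and its approximate version is Le Cam's deficiency between location experiments (Torgersen, 1972). Combining the normal case with the total variation central limit theorem (Sirazhdinov & Mamatov, 1962) gives $D_{d,d'}=O(d^{-1/2})$ for parallel items with a density and three moments. We know of no better bound in the literature.

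Several monotonicity theorems concern the error alone, such as the peakedness of averages (Proschan, 1965) and the entropy of standardized sums (Artstein, Ball, Barthe, & Naor, 2004). Kagan, Yu, Barron, and Madiman (2013) prove monotonicity results for Pitman estimators, including in the scale of a self-decomposable noise. These results do not compare regressions uniformly over latent models.

The relation $D_{d,d'}=0$ corresponds to the "less noisy" order of Körner and Marton (1977), in the chi-square form established for finite alphabets by Makur and Polyanskiy (2018). Our results are thus quantitative statements about this order for weighted means.

The upper bound replaces Blackwell's independent noise by a signed measure, for which we prove an averaged Jensen inequality. The signed measure is built with a classical cutoff function (Hörmander, 1990, Theorem 1.3.5). The lower bound uses the interpolation theorem of Schur (1917) and the Meixner–Pollaczek polynomials. Logarithms of a similar origin are known in polynomial approximation with the weight $e^{-|x|}$ (Nevai & Totik, 1986), and Bizeul and Klartag (2025) study that problem using the same polynomials and analytic functions on a strip. The characterization of the normal distribution ends with an argument patterned on Cramér (1936).

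### 1.2. The Structure of the Paper.

Section 2 states the results, Section 3 gives closed form illustrations, and Section 4 concludes. All proofs are in Appendix A.

## 2. The Worst Case Loss from Lengthening a Test

We work with population factor scores and with univariate $\xi$ and $\eta$. Further latent predictors are treated in Corollary 1.

**Assumption 1.** Suppose $\eta$ has finite variance, and that

(1) the centered items are $\tilde x_j=\lambda_j\xi+\varepsilon_j$ with $\lambda_j\ne0$, for $j=1,2,\ldots$

(2) the errors $\varepsilon_j$ are independent, with mean zero and variances $\psi_j\in(0,\infty)$.

(3) the score for $\eta$ is $\ddot\eta=\eta+r_\eta$ with $\mathbb Er_\eta=0$, and $(\xi,\eta)$, $(\varepsilon_j)_{j\ge1}$ and $r_\eta$ are mutually independent.

The items are *parallel* if the loadings are equal and the errors are identically distributed. Put

$$\alpha_j=\lambda_j^2/\psi_j,\qquad I_d=\alpha_1+\dots+\alpha_d,\qquad X_j=\lambda_j\varepsilon_j/\psi_j .$$

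Then $\operatorname{Var}X_j=\alpha_j$, and the error of the Bartlett score based on the first $d$ items is

$$r_d=(X_1+\dots+X_d)/I_d$$

(Grønneberg & Irmer, 2024, Lemma 4). By Assumption 1 (3), $H_d(\ddot\xi_d)=\mathbb E[H(\xi)\mid\ddot\xi_d]$.

For any error $U$ independent of $\xi$, let

$$R(U)=\min_w\mathbb E\big[(H(\xi)-w(\xi+U))^2\big],$$

so that $R_d=R(r_d)$. For two errors $U_0,U_1$ with laws $\mu_0,\mu_1$, define

$$D(U_0,U_1)=\sup\{R(U_1)-R(U_0)\}\in[0,1].$$

The supremum is over all laws of $\xi$ and all Borel functions with $|H|\le1$. Then $D_{d,d'}=D(r_d,r_{d'})$. For a signed measure $\nu$, we write $\|\nu\|$ for its total variation norm and $\hat\nu(t)=\int e^{itx}\nu(dx)$ for its Fourier transform.

**Lemma 1.**

*(1) $D$ satisfies the triangle inequality, and $D(bU_0,bU_1)=D(U_0,U_1)$ for $b\neq0$.*

*(2) $D(U_0,U_1)\le4\|\mu_1*\nu-\mu_0\|$ for every probability measure $\nu$.*

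*(3) $D(U_0,U_1)\ge\frac12\big(|\hat\mu_0(t)|^2-|\hat\mu_1(t)|^2\big)$ for every real $t$.*

*Proof.* See Section A.1. □

By Lemma 1 (1), $D_{d,d+1}=D(U_0,U_1)$ for the rescaled pair

$$U_0=X_1+\dots+X_d,\qquad U_1=\kappa\,(U_0+X_{d+1}),\qquad\kappa=I_d/I_{d+1}. \tag{2}$$

### 2.1. When the Loss is Zero.

**Proposition 1.** *Suppose Assumption 1 holds, and that the variables $\varepsilon_j/\sqrt{\psi_j}$ have a fixed common density. Then $D_{d,d+1}=0$ for all $d$ and all positive loadings and error variances if and only if this density is normal.*

For parallel items, some non-normal distributions also have zero loss.

**Proposition 2.** *Suppose Assumption 1 holds with parallel items whose errors have a density.*

*(1) If the density has no version that is real analytic on $\mathbb R$, then $D_{d,d'}>0$ for all $d<d'$.*

*(2) If $\mathbb E\exp(|\varepsilon_1|^{1+\delta})<\infty$ for some $\delta>0$ and $\varepsilon_1$ is not normal, then $D_{d,d+1}>0$ for all large $d$.*

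*(3) Suppose $\varepsilon_1$ is infinitely divisible with Lévy density $k(x)/x^2$, where $k$ is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$. Then $D_{d,d'}=0$ for all $d<d'$.*

*Proof of Propositions 1 and 2.* See Sections A.3 and A.4. □

Part (1) covers uniform, gamma and Laplace errors. For these, no longer test is at least as good as a given shorter test in every latent model. Part (3) is elementary, and its class of distributions is known from the theory of self-decomposability (see Jurek, 1988). It contains the logistic distribution, for which $k(x)=|x|/(e^{|x|}-1)$.

### 2.2. The Loss as $d$ Increases, Part 1: An Upper Bound.

**Assumption 2.** Suppose there is a number $L\ge1$ such that, for all $j$,

(1) $1/L\le\alpha_j\le L$.

(2) $\mathbb Ee^{|X_j|/L}\le L$.

(3) $X_j$ has a density $f_j$, and the function $x\mapsto e^{\theta x}f_j(x)$ has total variation at most $L$ whenever $|\theta|\le1/L$.

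Part (1) is Assumption 9 (2) of Grønneberg and Irmer (2024). Given part (1), the other two parts hold for some $L$ if, for example, each standardized error is normal, uniform, exponential, Laplace or logistic. The shapes may differ between items.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold. There are $c,C>0$, depending only on $L$, such that*

$$D_{d,d'}\le C\exp\left(-\frac{c\,d}{\log^2d}\right)\qquad\text{for all }2\le d<d'.$$

*Proof.* See Section A.6. □

The bound extends to unbounded trends and to further predictors. In the next result, $Z$ may contain the scores of other latent variables measured by separate items.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $\mathbb E\eta^4\le1$. Let $Z$ be a random vector such that $(\xi,\eta,Z)$ is independent of $(\varepsilon_j)_{j\ge1}$. There are $c,C>0$, depending only on $L$, such that for $2\le d<d'$,*

$$\operatorname{Var}\mathbb E[\eta\mid\ddot\xi_{d'},Z]\ \ge\ \operatorname{Var}\mathbb E[\eta\mid\ddot\xi_d,Z]-C\exp(-cd/\log^2d).$$

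*Proof.* See Section A.7. □

Proposition 3 cannot be obtained from Lemma 1 (2), as the following result shows.

**Proposition 4.** *Suppose Assumption 1 holds with parallel items and uniform errors, and let $\mu_0,\mu_1$ be the laws of the pair (2). There is a $c>0$ such that, for all large $d$, every probability measure $\nu$ satisfies $\|\mu_1*\nu-\mu_0\|\ge cd^{-2}$.*

*Proof.* See Section A.8. □

The infimum of this norm over $\nu$ is the Le Cam deficiency of the longer test's score relative to the shorter test's score (Torgersen, 1972). For some bounded loss functions, the extra item therefore costs at least a multiple of $d^{-2}$. Squared error behaves much better, because it allows $\nu$ to be signed. The key is that Jensen's inequality survives after averaging against a slowly varying weight.

**Lemma 2.** *Let $\nu$ be a real signed measure with $\nu(\mathbb R)=1$. Suppose $\gamma,B,\rho>0$ satisfy $2\rho B^2\le\gamma$ and*

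$$1-|\hat\nu(t)|^2\ge\frac{\gamma t^2}{1+t^2}\quad(t\in\mathbb R),\qquad\int(1+|a|)^3e^{\rho|a|}\,|\nu|(da)\le B. \tag{3}$$

*Let $G>0$ be integrable, with $\log G$ Lipschitz with constant $\rho$. Then, for every bounded Borel function $w$,*

$$\int G(x)\Big(\int w(x+a)\,\nu(da)\Big)^2dx\le\int G(x)\int w(x+a)^2\,\nu(da)\,dx .$$

*Proof.* See Section A.5. □

### 2.3. The Loss as $d$ Increases, Part 2: A Lower Bound.

**Proposition 5.** *Suppose Assumption 1 holds with parallel items. Suppose the errors have a density, that $\mathbb Ee^{\delta|\varepsilon_1|}<\infty$ for some $\delta>0$, and that their characteristic function $\phi$ is such that*

$$t\mapsto|\phi(t)|^{1/t}\ \text{ fails to be non-increasing on }(0,\infty). \tag{4}$$

*Then there is a $C$, depending on the error distribution, such that*

$$D_{d,d+1}\ge\exp\left(-\frac{C\,d}{\log^2d}\right)\qquad\text{for all large }d.$$

*Condition (4) holds whenever the density has no version that is real analytic on $\mathbb R$.*

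*Proof.* See Section A.9. □

For parallel items satisfying Assumption 2 and (4), we conclude that $\log(1/D_{d,d+1})$ has exact order $d/\log^2d$.

The latent density in the proof is a truncated hyperbolic cosine, and therefore has two modes. The trend is a polynomial of degree at most $\sqrt d$, divided by the same hyperbolic cosine. Both depend on $d$.

## 3. Illustrations

Consider parallel items with unit loadings and the trend $H(x)=\cos tx$. Let $\xi$ be uniform on an interval whose length tends to infinity. By the proof of Lemma 1 (3), the share of $\operatorname{Var}H(\xi)$ explained by the score tends to $|\phi(t/d)|^{2d}$. Table 1 evaluates this formula for the two non-normal error families used by Grønneberg and Irmer (2024).

TABLE 1. Share of the Variance of a Sinusoidal Trend Explained by the Score

| Errors | $t$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| Uniform on $[-1,1]$ | $3\pi/2$ | 4.5% | 0.8% | 6.7% |
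| Centered standard exponential | $4$ | 5.9% | 4.0% | 4.7% |

In the second row, one item explains more than three. Under Assumption 2, however, such examples give a loss of at most $e^{-cd}$ for large $d$. Indeed, by Lemma 6 and (6) below, $|\hat\mu_0|\le|\hat\mu_1|$ on a fixed neighborhood of zero, and $|\hat\mu_0|\le e^{-cd}$ outside it. The larger loss in Proposition 5 needs a different construction.

Assumption 2 (3) cannot be dropped. Let $\varepsilon_j=\pm1$ with equal probabilities, and apply Lemma 1 (3) to the pair (2) at $t=\pi\lfloor(d+1)/2\rfloor$. Then $|\hat\mu_0(t)|=1$ and $|\hat\mu_1(t)|\le1/8$. Hence $D_{d,d+1}>0.49$ for every $d$.

## 4. Concluding Remarks

Under Assumption 2, the expectation that more items give a better factor score regression is correct up to an error smaller than any power of $1/d$. This holds uniformly over latent distributions and bounded trends, and it is more accurate than a normal approximation of the score error would suggest. It is not exactly correct, and for parallel items with uniform or exponential errors we have found the order of the exponent.

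The analysis has several limitations. It concerns population scores and independent errors. The criterion (1) evaluates the trend at each person's own score, and it differs from the integrated squared distance between the curves $H_d$ and $H$. We have not computed the constants, so Proposition 3 gives no numerical guarantee for short tests. The matching lower bound is proved for parallel items only. Finally, Proposition 2 does not classify all error distributions with zero loss for parallel items.

## Appendix A. Mathematical Results and Proofs

Throughout, $N=\hat\mu_0/\hat\mu_1$. The letters $c$ and $C$ denote positive constants that may change between occurrences and never depend on $d$.

### A.1. Proof of Lemma 1.

Statement (1) follows from the definition, by rescaling $\xi$.

Statement (2): Since $|H|\le1$, we may restrict the minimum defining $R$ to $|w|\le1$. The squared error is then at most 4, so $R$ is 4-Lipschitz in the law of the error. Let $V\sim\nu$ be independent of $(\xi,U_1)$. Jensen's inequality gives $R(U_1)\le R(U_1+V)$, and the right side is at most $R(U_0)+4\|\mu_1*\nu-\mu_0\|$.

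Statement (3): Let $t\ne0$, let $\xi$ have the uniform law $P$ on $[-A,A]$, and let $H(x)=\cos tx$. For $U\sim\mu$ and $S=\xi+U$, the law of $(S,U)$ is within $\mathbb E\min(2,|U|/A)$ of $P\otimes\mu$ in total variation norm. This tends to zero as $A\to\infty$. Under $P\otimes\mu$, the conditional mean of $\cos t(S-U)$ given $S$ is $\operatorname{Re}(e^{itS}\overline{\hat\mu(t)})$. Hence $R(U)\to\frac12(1-|\hat\mu(t)|^2)$. Apply this to $U_0$ and $U_1$. □

### A.2. Three Lemmas for the Lower Bounds.

In this section, $U_0,U_1$ are any mean zero errors with densities $g_0,g_1$, and $\rho>0$ is such that

$$\mathcal M=\max_{i=0,1}\mathbb Ee^{6\rho|U_i|}<\infty .$$

Convolution with $g_1$ preserves the degree and the leading coefficient of a polynomial, and is therefore invertible on polynomials. Define a linear map $T$ on polynomials by

$$T(f*g_1)=f*g_0 .$$

It commutes with translations. Put $\|p\|_\rho^2=\int|p(x)|^2\operatorname{sech}(2\rho x)\,dx$.

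**Lemma 3.** *Suppose $\|Tp\|_\rho\le\gamma\|p\|_\rho$ for all real polynomials of degree at most $n$. Then there is a function $F$, analytic on the strip $|\operatorname{Im}t|<\rho$, such that $|F|\le\gamma$ and $F(t)-N(t)=O(t^{n+1})$ as $t\to0$.*

*Proof.* Since $T$ is real, the bound also holds for complex polynomials. Let $b=\pi/(4\rho)$. The map $z=\tanh bt$ takes the strip conformally onto the unit disc. Define polynomials $p_k$ of degree $k$ by

$$\cosh(bt)\,e^{-itx}=\sum_{k\ge0}p_k(x)z^k .$$

The probability density $(2\rho/\pi)\operatorname{sech}(2\rho x)$ has characteristic function $\operatorname{sech}bt$. With respect to this density, the inner product of the left sides at real $t$ and $t'$ is

$$\frac{\cosh bt\,\cosh bt'}{\cosh b(t-t')}=\frac1{1-zz'} .$$

Hence the $p_k$ are orthonormal for this density.

Convolution with $g_i$ multiplies $e^{-itx}$ by $\hat\mu_i(t)$. Write $N(t)=\sum_jc_jz^j$ near zero. Comparing Taylor coefficients gives $Tp_k=\sum_{j\le k}c_jp_{k-j}$. The triangular Toeplitz matrix with entries $c_0,\dots,c_n$ thus has operator norm at most $\gamma$. By the theorem of Schur (1917), this is equivalent to the existence of an analytic function on the unit disc, bounded by $\gamma$, whose first Taylor coefficients are $c_0,\dots,c_n$. Compose that function with $\tanh bt$. □

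**Lemma 4.** *Let $\tau=\max\{N(2i\rho),N(-2i\rho)\}$. There are numbers $m\in[1,\mathcal M]$ and $x_0$, with $|x_0|\le(4\rho)^{-1}\log\mathcal M$, for which the following holds. Let $f$ be a real polynomial with $|f(u)|\le\frac12e^{\rho|u|/2}$ on $\mathbb R$, and put $p(x)=(f*g_1)(x+x_0)$. Then, for every $A>0$,*

$$e^{2\rho A}D(U_0,U_1)\ge\frac\rho m\big(\|Tp\|_\rho^2-\tau\|p\|_\rho^2\big)-9\mathcal Me^{-\rho A/4}. \tag{5}$$

*Proof.* Let $H(u)=f(u)/\cosh(2\rho u)$. Then $|H|\le1$ and $H(u)^2\cosh(2\rho u)\le\frac12e^{-\rho|u|}$. For a measure $P$, put

$$Q_i(P)=\int\frac{\big((HP)*g_i\big)^2}{P*g_i}\,ds,\qquad 0/0=0 .$$

By the Cauchy–Schwarz inequality, the integrand is subadditive in $P$ and is at most $(H^2P)*g_i$.

If $P$ is the law of $\xi$, then $R(U_i)=\int H^2dP-Q_i(P)$. Let $P_A$ have density $\cosh(2\rho u)$ on $[-A,A]$ and zero elsewhere. Its mass is at most $e^{2\rho A}/\rho$. Since $Q_i$ is homogeneous,

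$$Q_0(P_A)-Q_1(P_A)\le\rho^{-1}e^{2\rho A}D(U_0,U_1).$$

*Step 1: The case $A=\infty$.* With $M_i(\theta)=\mathbb Ee^{\theta U_i}$, we have

$$v_i(x):=(P_\infty*g_i)(x)=\tfrac12M_i(-2\rho)e^{2\rho x}+\tfrac12M_i(2\rho)e^{-2\rho x}.$$

Since $1\le M_0(\pm2\rho)\le\mathcal M$, we can write $v_0(x)=m\cosh(2\rho(x-x_0))$ with $m$ and $x_0$ as stated. Also $v_0\le\tau v_1$. As $HP_\infty$ has density $f$,

$$Q_0(P_\infty)-Q_1(P_\infty)\ge m^{-1}\big(\|Tp\|_\rho^2-\tau\|p\|_\rho^2\big).$$

*Step 2: Truncation in $Q_0$.* Subadditivity gives

$$Q_0(P_\infty)\le Q_0(P_A)+\int_{|u|>A}H^2\,dP_\infty\le Q_0(P_A)+\rho^{-1}e^{-\rho A}.$$

*Step 3: Truncation in $Q_1$.* By Markov's inequality, the region $|s|>A/2$ contributes to $Q_1(P_A)$ at most

$$\int\tfrac12e^{-\rho|u|}\,\mathbb P(|u+U_1|>A/2)\,du\le2\rho^{-1}\mathcal Me^{-\rho A/4}.$$

On $|s|\le A/2$, let $w=((HP_A)*g_1)/(P_A*g_1)$, so that $|w|\le1$. The integrand equals $2w\,(HP_A)*g_1-w^2\,P_A*g_1$. This is at most

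$$2w\,(f*g_1)-w^2v_1+3(P_\infty-P_A)*g_1\le\frac{(f*g_1)^2}{v_1}+3(P_\infty-P_A)*g_1 .$$

The integral of the last term over $|s|\le A/2$ is at most

$$3\int_{|u|>A}e^{2\rho|u|}\,\mathbb P(|U_1|\ge|u|/2)\,du\le6\rho^{-1}\mathcal Me^{-\rho A}.$$

Thus $Q_1(P_A)\le Q_1(P_\infty)+8\rho^{-1}\mathcal Me^{-\rho A/4}$. The three steps give (5). □

**Lemma 5.** *If $U_0$ and $U_1$ have all exponential moments and $D(U_0,U_1)=0$, then every complex zero of $\hat\mu_1$ is a zero of $\hat\mu_0$.*

*Proof.* Fix $\rho>0$. Every real polynomial has a non-zero multiple satisfying the condition on $f$ in Lemma 4. Letting $A\to\infty$ in (5) therefore gives $\|Tp\|_\rho^2\le\tau\|p\|_\rho^2$ for all real polynomials $p$. Apply Lemma 3 for every $n$. By Montel's theorem, there is an analytic function $F$ on the strip that agrees with $N$ near zero. Hence $\hat\mu_0=F\hat\mu_1$ on the strip, and $\rho$ was arbitrary. □

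### A.3. Proof of Proposition 1.

For normal errors, $r_d$ is normal with variance $1/I_d$, and Lemma 1 (2) gives $D_{d,d+1}=0$.

For the converse, take $\psi_j=1$, $\lambda_1=\dots=\lambda_d=d^{-1/2}$ and $\lambda_{d+1}=1$. Then

$$r_d=d^{-1/2}\sum_{j\le d}\varepsilon_j,\qquad r_{d+1}=(r_d+\varepsilon_{d+1})/2 .$$

Standardized sums of independent copies of a variable with a density and finite variance converge to the normal law in total variation (Prokhorov, 1952). By Lemma 1 (1) and (2), it follows that $D(U_0,U_1)=0$, where $U_0$ is standard normal and $U_1=(U_0+\varepsilon)/2$ for an independent copy $\varepsilon$ of $\varepsilon_1$.

We first bound the tails of $U_1$. Let $\xi$ be uniform on $\{0,h\}$, with $H(0)=-1$ and $H(h)=1$. Then

$$R(U_i)=\int\frac{2g_i(x)g_i(x-h)}{g_i(x)+g_i(x-h)}\,dx .$$

Since $g_1\le2/\sqrt{2\pi}<1$,

$$\int g_1(x)g_1(x-h)\,dx\le R(U_1)\le R(U_0)\le\int\sqrt{g_0(x)g_0(x-h)}\,dx=e^{-h^2/8}.$$

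The left side is the density of $U_1-U_1'$ at $h$, where $U_1'$ is an independent copy of $U_1$. By Jensen's inequality, $\mathbb Ee^{U_1^2/16}\le\mathbb Ee^{(U_1-U_1')^2/16}<\infty$.

Hence $\hat\mu_1$ is entire of order at most two. Since $\hat\mu_0$ has no zeros, Lemma 5 shows that $\hat\mu_1$ has none. By Hadamard's factorization theorem, $\hat\mu_1$ is the exponential of a polynomial of degree at most two. The same then holds for the characteristic function of $\varepsilon$, so $\varepsilon$ is normal. □

### A.4. Proof of Proposition 2.

By scale invariance, we may take $r_d$ to be the mean of $\varepsilon_1,\dots,\varepsilon_d$. Let $\phi$ be the characteristic function of $\varepsilon_1$.

Statement (1): Suppose $D_{d,d'}=0$. Lemma 1 (3) gives $|\phi(t/d)|^d\le|\phi(t/d')|^{d'}$. So $b(t)=|\phi(t)|^{1/t}$ satisfies $b(td'/d)\le b(t)$ for $t>0$, and

$$\sup_{t\ge1}b(t)=\max_{1\le t\le d'/d}b(t)<1 .$$

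Thus $\phi$ decays exponentially, and Fourier inversion gives a real analytic density.

Statement (2): The function $\phi$ is entire of finite order. If it had no zeros, it would be the exponential of a polynomial, and hence normal by the theorem of Marcinkiewicz (Lukacs, 1970, Chapter 7). So $\phi(t_0)=0$ for some complex $t_0\ne0$. The characteristic function of $r_{d+1}$ vanishes at $(d+1)t_0$. If $D_{d,d+1}=0$, Lemma 5 gives $\phi(t_0(d+1)/d)=0$. This is impossible for large $d$, because $t_0$ is an isolated zero.

Statement (3): The variable $r_d$ is infinitely divisible, with Lévy density $k(d\cdot x)/x^2$ and a Gaussian component whose variance is proportional to $1/d$. Both are non-increasing in $d$. Hence $r_d$ is distributed as $r_{d'}$ plus an independent variable, and Lemma 1 (2) applies. □

### A.5. Proof of Lemma 2.

Since $\nu(\mathbb R)=1$, the right side minus the left side equals

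$$J=\frac12\iint\left[\int G(x)\big(w(x+a)-w(x+b)\big)^2dx\right]\nu(da)\,\nu(db).$$

Put $w_0(x)=\int_0^\infty e^{-s}w(x-s)\,ds$ and $f=w-w_0$. Then $f$ is bounded, and $w_0$ is Lipschitz with derivative $f$ almost everywhere. Therefore

$$w(x+a)-w(x+b)=f(x+a)-f(x+b)+\int_b^af(x+s)\,ds=:\int f(x+s)\,m_{ab}(ds).$$

The signed measure $m_{ab}$ is supported between $a$ and $b$, and

$$\|m_{ab}\|\le2(1+|a|)(1+|b|),\qquad|\hat m_{ab}(t)|^2=|e^{ita}-e^{itb}|^2(1+t^{-2}).$$

Let $h=f\sqrt G\in L^2$ and $M=\max(|a|,|b|)$. For $|s|,|s'|\le M$, the ratio $G(x)/\sqrt{G(x+s)G(x+s')}$ lies in $[e^{-\rho M},e^{\rho M}]$. By the Cauchy–Schwarz inequality,

$$\left|\int G(x)f(x+s)f(x+s')\,dx-\int h(x+s)h(x+s')\,dx\right|\le(e^{\rho M}-1)\|h\|_2^2 .$$

Moreover, $e^{\rho M}-1\le\rho(1+|a|)(1+|b|)e^{\rho|a|+\rho|b|}$. Integrating these bounds gives $|J-J_0|\le2\rho B^2\|h\|_2^2$, where

$$J_0=\frac12\iint\left[\int\Big(\int h(x+s)\,m_{ab}(ds)\Big)^2dx\right]\nu(da)\,\nu(db).$$

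We have $\frac12\iint|e^{ita}-e^{itb}|^2\nu(da)\nu(db)=1-|\hat\nu(t)|^2$. Plancherel's theorem and (3) now give

$$J_0=\frac1{2\pi}\int|\hat h(t)|^2(1+t^{-2})\big(1-|\hat\nu(t)|^2\big)\,dt\ge\gamma\|h\|_2^2 .$$

Hence $J\ge(\gamma-2\rho B^2)\|h\|_2^2\ge0$. □

### A.6. Proof of Proposition 3.

In this section, $U_0,U_1$ is the pair (2), and constants depend only on $L$. We construct the weight $G$ and the measure $\nu$ required by Lemma 2.

**Lemma 6.** *Under Assumption 2 (1) and (2), there is an $a_0>0$ such that $\log N$ is analytic and bounded by $C$ on the complex disc $|t|\le a_0$. On this disc, $\log N(t)=-\kappa\alpha_{d+1}t^2/2+O(|t|^3)$, uniformly in $d$.*

*Proof.* Let $\phi_j$ be the characteristic function of $X_j$. For complex $|t|\le1/(2L^2)$, convexity gives

$$|\phi_j(t)-1|\le\mathbb E\big(e^{|t||X_j|}-1\big)\le L^2|t|\le1/2 .$$

So $\ell_j=\log\phi_j$ is analytic and bounded by one there. Put $a_0=1/(4L^2)$. On $|t|\le a_0$, we have $|\ell_j'|\le C$ and

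$$\log N(t)=\sum_{j\le d}\big(\ell_j(t)-\ell_j(\kappa t)\big)-\ell_{d+1}(\kappa t).$$

This is bounded, since $1-\kappa\le L^2/d$. The expansion follows from Cauchy's estimates and the identity $\operatorname{Var}U_0-\operatorname{Var}U_1=\kappa\alpha_{d+1}$. □

We next record bounds for tilted errors. For $|\theta|\le1/(2L)$, let $X_j^\theta$ have density $e^{\theta x}f_j(x)/\mathbb Ee^{\theta X_j}$ and characteristic function $\phi_j^\theta$. The denominator is at least one. Hence this density is bounded by $L$ and has total variation at most $L$, and $\mathbb Ee^{|X_j^\theta|/(2L)}\le L$. It follows that $c\le\operatorname{Var}X_j^\theta\le C$, that the third absolute moments are bounded, and that $|\phi_j^\theta(t)|\le L/|t|$.

Cramér's inequality states that a characteristic function bounded in modulus by $k<1$ on $|t|\ge b$ is bounded in modulus by $1-(1-k^2)t^2/(8b^2)$ on $|t|<b$ (Petrov, 1975, Chapter I). Taking $k=1/2$ and $b=2L$, we obtain

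$$|\phi_j^\theta(t)|\le(1+t^2)^{-c}\qquad(t\in\mathbb R). \tag{6}$$

**Lemma 7.** *Let $g$ be the density of $S=X_1+\dots+X_m$. If $m\ge C$ and $Cm^{-1/2}\le\rho\le1/L$, there is a function $G>0$ such that $\log G$ is $\rho$-Lipschitz and $\|g-G\|_1\le C\rho^{-1}e^{-c\rho^2m}$.*

*Proof.* Let $K(\theta)=\log\mathbb Ee^{\theta S}$. For $|\theta|\le\rho/2$, we have $cm\le K''(\theta)\le Cm$. The sum of independent variables $X_1^\theta,\dots,X_m^\theta$ has mean $x=K'(\theta)$ and density $g_\theta(y)=e^{\theta y-K(\theta)}g(y)$.

By (6) and Fourier inversion, $g_\theta$ is continuously differentiable for large $m$, with $|g_\theta'|\le C/m$. The characteristic function of the standardized sum tends to $e^{-t^2/2}$ by Lyapunov's theorem, uniformly over the admissible laws and $\theta$. By (6), it is dominated by $(1+ct^2)^{-1}$. Inversion therefore also gives $g_\theta(x)\ge cm^{-1/2}$ for large $m$. Consequently,

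$$|g'(x)/g(x)|\le|\theta|+Cm^{-1/2}\le\rho .$$

This holds for all $x\in[x_-,x_+]$, where $x_\pm=K'(\pm\rho/2)$.

At $\theta=\pm\rho/2$, we have $\theta K'(\theta)-K(\theta)=\int_0^\theta sK''(s)\,ds\ge c\rho^2m$. Chernoff's bound and $g_\theta\le L$ give

$$\mathbb P(S\notin[x_-,x_+])\le2e^{-c\rho^2m},\qquad g(x_\pm)\le Le^{-c\rho^2m}.$$

Let $G=g$ on $[x_-,x_+]$, and let $G(x)=g(x_\pm)e^{-\rho|x-x_\pm|}$ beyond the two endpoints. □

**Lemma 8.** *There are $\gamma,B,c_0>0$ such that, for all large $d$ and with $\rho=c_0/(1+\log d)$, some real signed measure $\nu$ of mass one satisfies (3) and $\|\mu_1*\nu-\mu_0\|\le e^{-cd}$.*

*Proof.* By Lemma 6, we can fix $a\in(0,1]$ with $4a\le a_0$ such that $|N(t)|\le e^{-ct^2}$ for real $|t|\le3a$. Cauchy's estimates give $|N^{(l)}(t)|\le C\,l!\,a^{-l}$ for such $t$.

*Step 1: A cutoff.* Let $\beta=a/(2+2\log d)$, and put

$$b_1=\dots=b_5=a/10,\qquad b_{5+k}=\beta/k\quad(1\le k\le d).$$

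Then $\sum_lb_l\le a$. This harmonic sum is the source of the logarithm in the proposition.

Let $\chi$ be the convolution of the indicator of $[-2a,2a]$ with the uniform probability densities on the intervals $[-b_l,b_l]$. It is even and takes values in $[0,1]$. It equals one on $[-a,a]$ and vanishes outside $[-3a,3a]$. Letting each derivative fall on one uniform density gives

$$\|\chi^{(l)}\|_\infty\le(b_1\cdots b_l)^{-1}\le C\,l!\,\beta^{-\max(l-5,0)}\qquad(l\le d+5).$$

Since $\beta\le a$, Leibniz's rule yields

$$\|(N\chi)^{(k+5)}\|_\infty\le C(k+6)!\,\beta^{-k}\le C\,k!\,(2/\beta)^k\qquad(0\le k\le d).$$

*Step 2: The measure.* Let $\nu_0$ be the real function with Fourier transform $N\chi$. It is bounded by $C$, and integration by parts gives

$$|\nu_0(x)|\le C|x|^{-5}\,k!\,\big(2/(\beta|x|)\big)^k\qquad(0\le k\le d).$$

Put $\rho=\beta/6$ and choose $k=\min(d,\lfloor\rho|x|\rfloor)$. Then $k!\,(2/(\beta|x|))^k\le3^{-k}$, so

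$$|\nu_0(x)|\le C(1+|x|)^{-5}e^{-\min(\rho|x|,\,d)} .$$

We identify $\nu_0$ with the signed measure it defines, which has mass one. Let $\nu$ be its restriction to $|x|\le d/\rho$, plus an atom at zero that restores the mass. The second condition in (3) then holds with $B$ independent of $d$, and

$$\int(1+x^2)\,|\nu-\nu_0|(dx)\le Ce^{-d}. \tag{7}$$

*Step 3: The first condition in (3).* It holds for $\nu_0$, because $|\hat\nu_0(t)|\le e^{-ct^2}$ on $\mathbb R$. For any real signed measure of mass one,

$$1-|\hat\nu(t)|^2=\iint\big(1-\cos t(x-y)\big)\,\nu(dx)\,\nu(dy).$$

The integrand lies between zero and $C(1+x^2)(1+y^2)\,t^2/(1+t^2)$. By (7), the condition passes from $\nu_0$ to $\nu$ for large $d$, with a smaller $\gamma$.

*Step 4: The approximation.* The density of $\mu_0-\mu_1*\nu_0$ has Fourier transform $\hat\mu_0(1-\chi)$, which vanishes on $[-a,a]$. By (6), this transform and its derivative are bounded by $Cd(1+t^2)^{-c(d-1)}$. The inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ and (7) complete the proof. □

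*Proof of Proposition 3.* Let $d$ be large, and take $\nu$ and $\rho$ from Lemma 8. Then $2\rho B^2\le\gamma$. Apply Lemma 7 with $m=d+1$ and with $\kappa\rho$ in place of $\rho$, and rescale by $\kappa$. This gives a function $G$ with $\rho$-Lipschitz logarithm such that

$$\|g_1-G\|_1+\|\mu_1*\nu-\mu_0\|\le\delta:=\exp(-cd/\log^2d),$$

where $g_1$ is the density of $U_1$.

Fix a law of $\xi$ and a trend with $|H|\le1$. Let $w$, with $|w|\le1$, attain $R(U_0)$. Put $\tilde w(s)=\int w(s+a)\,\nu(da)$, so that $|\tilde w|\le B$. For every real $u$,

$$|\mathbb E\tilde w(u+U_1)-\mathbb Ew(u+U_0)|\le\delta .$$

Applying Lemma 2 to $w(u+\cdot)$, we also get

$$\begin{aligned}\mathbb E\tilde w(u+U_1)^2&\le\int G(x)\,\tilde w(u+x)^2\,dx+C\delta\\&\le\int G(x)\int w(u+x+a)^2\,\nu(da)\,dx+C\delta\\&\le\mathbb Ew(u+U_0)^2+C\delta .\end{aligned}$$

Expanding the square and integrating over the law of $\xi$ gives

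$$R(U_1)\le\mathbb E\big[(H(\xi)-\tilde w(\xi+U_1))^2\big]\le R(U_0)+C\delta .$$

Thus $D_{d,d+1}\le C\exp(-cd/\log^2d)$ for large $d$. Since $D\le1$, the bound holds for all $d\ge2$ after enlarging $C$. Finally, $D_{d,d'}\le\sum_{j\ge d}D_{j,j+1}$, and this sum satisfies a bound of the same form. □

### A.7. Proof of Corollary 1.

Let $E_d(\eta)=\mathbb E[(\eta-\mathbb E[\eta\mid\ddot\xi_d,Z])^2]$. We must bound $E_{d'}(\eta)-E_d(\eta)$.

If $|\eta|\le b$, condition on $Z=z$ and use the trend $b^{-1}\mathbb E[\eta\mid\xi=\cdot\,,Z=z]$. The difference is then at most $b^2D_{d,d'}$.

In general, let $\eta_b=\eta\,1\{|\eta|\le b\}$. Then $\|\eta-\eta_b\|_2\le1/b$, and both variables have $L^2$ norm at most one. Hence $|E_d(\eta)-E_d(\eta_b)|\le2/b$ for every $d$, and the difference is at most $b^2D_{d,d'}+4/b$. Optimizing over $b$ gives the bound $5D_{d,d'}^{1/3}$, and Proposition 3 applies. □

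### A.8. Proof of Proposition 4.

Scale the $X_j$ to unit variance, so that their fourth cumulant is $-6/5$. By symmetry and Lemma 6, uniformly in $d$,

$$\log N(t)=-k_2t^2/2+k_4t^4/24+O(t^6).$$

Here $k_2=\kappa\to1$ and $k_4=-\frac65d(1-\kappa^3)\to-\frac{18}5$. At $t=d^{-1/2}$, this gives

$$N(2t)-2N(t)^2+1=(k_4/2+k_2^2)\,t^4+O(t^6)=\big(-\tfrac45+o(1)\big)d^{-2}.$$

If $V$ has a probability law $\nu$ and $\Psi=\operatorname{Re}\hat\nu$, then

$$\Psi(2t)-2\Psi(t)^2+1=2\operatorname{Var}(\cos tV)\ge0 .$$

So $|\hat\nu-N|\ge cd^{-2}$ at $t$ or at $2t$. At both points, $\hat\mu_1\ge c$ by the central limit theorem. The claim follows from $\|\mu_1*\nu-\mu_0\|\ge|\hat\mu_1|\,|\hat\nu-N|$. □

### A.9. Proof of Proposition 5.

If $|\phi(t)|^{1/t}$ is non-increasing, then $|\phi(t)|\le|\phi(1)|^t$ for $t\ge1$, and the density has a real analytic version. This proves the last claim of the proposition.

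Now suppose (4) holds. Constants may depend on the error distribution. By scale invariance, we may take $X_j=\varepsilon_j$ in (2). Then

$$N(t)=\frac{\phi(t)^d}{\phi(\kappa t)^{d+1}},\qquad\kappa=\frac d{d+1}.$$

The function $\phi$ is analytic in a strip around $\mathbb R$, so its zeros there are isolated. With $\ell=\log|\phi|$, condition (4) therefore gives an $\omega>0$ at which $\phi(\omega)\ne0$ and the derivative of $\ell(t)/t$ is positive. Fix $\gamma>1$ such that

$$\log\gamma<\omega\ell'(\omega)-\ell(\omega). \tag{8}$$

Put $\rho=40\omega/\log d$ and $n=\lfloor\sqrt d\rfloor$, and use the notation of Section A.2. For large $d$, we have $\log\mathcal M\le C\rho^2d$, and hence $|x_0|\le d$. By Lemma 6, $\tau\to1$.

*Step 1: For all large $d$, some real polynomial $p$ of degree at most $n$ has $\|p\|_\rho=1$ and $\|Tp\|_\rho>\gamma$.*

Suppose this fails for infinitely many $d$. For these $d$, take $F$ from Lemma 3. We propagate the smallness of $F-N$ from zero to $\omega$, passing above any real zeros of $\phi$. Put

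$$t_k=k\rho/10+i\rho/2,\qquad0\le k\le K:=\lfloor10\omega/\rho\rfloor .$$

Then $2^K\le d^{1/4}$ and $t_K\to\omega$.

On a fixed thin rectangle around $[-1,\omega+1]$, the function $\phi$ is a polynomial with real zeros times an analytic function without zeros. If $|t-t_k|\le0.4\rho$ and $d$ is large, the segment from $\kappa t$ to $t$ lies in this rectangle, at height at least $\rho/20$. On this segment, $|\phi'/\phi|\le C/\rho$ and $|\ell|\le C/\rho$. Its length is at most $C/d$. Since

$$\log|N(t)|=d\big(\ell(t)-\ell(\kappa t)\big)-\ell(\kappa t), \tag{9}$$

the function $F-N$ is analytic and bounded by $W:=e^{C/\rho}$ on all the discs $|t-t_k|\le0.4\rho$. By Lemma 6, the same is true on $|t|<\rho$. Note that $W$ is a fixed power of $d$.

Let $e_k$ be the maximum of $|F-N|/W$ on $|t-t_k|\le0.1\rho$. Schwarz's lemma on $|t|<\rho$ gives $e_0\le0.6^n$. Apply Hadamard's three circles theorem with center $t_k$ and radii $0.1\rho$, $0.2\rho$ and $0.4\rho$. The middle disc contains the disc defining $e_{k+1}$, so $e_{k+1}\le\sqrt{e_k}$. Therefore

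$$|F(t_K)-N(t_K)|\le W\cdot0.6^{\,n/2^K}\to0 .$$

On the other hand, $\log\phi$ has an analytic branch near $\omega$. Hence (9) gives $\log|N(t_K)|\to\omega\ell'(\omega)-\ell(\omega)$. Together with $|F|\le\gamma$, this contradicts (8).

*Step 2: The size of the trend.*

Let $f$ be the real polynomial with $(f*g_1)(x+x_0)=p(x)$, and write $p(x)=\sum_{k\le n}q_kx^k$. Since $\int_{-1}^1p^2\le\cosh2\rho\le2$, an expansion in Legendre polynomials gives $|q_k|\le C^n$.

The polynomial

$$A_k(u)=\frac{\partial^k}{\partial\theta^k}\,\frac{e^{\theta u}}{\mathbb Ee^{-\theta U_1}}\bigg|_{\theta=0}$$

satisfies $(A_k*g_1)(x)=x^k$. For large $d$, we have $|\mathbb Ee^{-\theta U_1}|\ge1/2$ on the complex disc $|\theta|\le1/d$. Cauchy's estimate gives $|A_k(u)|\le2\,k!\,d^ke^{|u|/d}$. As $f(u)=\sum_kq_kA_k(u-x_0)$ and $|x_0|\le d$, it follows that

$$|f(u)|\le d^{Cn}e^{\rho|u|/2}.$$

*Step 3: Conclusion.*

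Apply Lemma 4 to $f/(2d^{Cn})$. Since $\tau\to1<\gamma^2$ and $n\log d=o(\rho^2d)$, the first term on the right side of (5) is at least

$$\frac{\rho(\gamma^2-\tau)}{4\mathcal M\,d^{2Cn}}\ge e^{-C_1\rho^2d}$$

for some constant $C_1$ and all large $d$. Take $A=C_2\rho d$, with $C_2$ so large that $9\mathcal Me^{-\rho A/4}\le\frac12e^{-C_1\rho^2d}$. Then

$$D_{d,d+1}\ge\tfrac12\exp\big(-(C_1+2C_2)\rho^2d\big).$$

Since $\rho=40\omega/\log d$, this is the stated bound. □
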